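# A logarithmic lower bound for the number of switchings in the optimal control of a thin diffuse interface

Claude

*Autonomous unpublished manuscript*

**Abstract.** Colli, Gilardi, Marinoschi and Rocca proposed to steer the diffuse interface $\{|\varphi|\le\varepsilon\}$ of a Caginalp system towards a set $E$ by minimizing a regularized cost over a box of heat sources. We ask how often an optimal source must alternate between full heating and full cooling. We take their cost without the temperature term, a symmetric box and the logarithmic potential. We assume that $E$ contains a cylinder $(0,T_0)\times\omega$, that the heater profile is continuous and positive in $\omega$, and that the initial phase is nonzero a.e. in $\omega$. If the box is large and $\varepsilon$ is then taken small, every optimal control switches at least $c_*\ln(1/\varepsilon)$ times at each point of $\omega$ outside a set of small measure. The constant $c_*>0$ is absolute. For $\varepsilon=0$, optimal controls vanish on most of the cylinder and switch infinitely often at most points of $\omega$. The lower bound also holds for the quartic potential and any symmetric box, on compact subsets of $\omega$, if $E$ is the whole space-time domain and the initial data are small.

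**Key words:** phase field system, singular potentials, optimal control, switching, Fuller phenomenon, free boundary.

**AMS (MOS) Subject Classification:** 49K20, 49J30, 35R35, 80A22.

## 1. Introduction

We deal with the Caginalp system [4] for the relative temperature $\vartheta$ and the order parameter $\varphi$:

$$\partial_t\vartheta-\Delta\vartheta+\partial_t\varphi=mu,\qquad \partial_t\varphi-\Delta\varphi+\gamma(\varphi)=\vartheta\qquad\text{in }Q:=(0,T)\times\Omega, \tag{1.1}$$

$$\vartheta=\partial_n\varphi=0\ \text{ on }(0,T)\times\partial\Omega,\qquad \vartheta(0)=\vartheta_0,\quad\varphi(0)=\varphi_0. \tag{1.2}$$

Here $m=m(x)\ge0$ is the profile of a heater, $u$ is the control, and $\gamma$ is the derivative of a double-well potential. The quartic and the logarithmic potential correspond to

$$\gamma(r)=r^3-r\qquad\text{and}\qquad\gamma(r)=\ln\frac{1+r}{1-r}-2cr. \tag{1.3}$$

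In [6], Colli, Gilardi, Marinoschi and Rocca seek to bring the diffuse interface $\{|\varphi|\le\varepsilon\}$ close to a given set $E\subset Q$. With the regularization they suggest, and without their optional temperature term, the cost is

$$\mathcal J_\varepsilon(u):=\frac12\int_Q\bigl(g_\varepsilon(\varphi)-\chi_E\bigr)^2,\qquad g_\varepsilon(r):=\frac{\lambda}{((r^2-\varepsilon^2)^+)^2+\lambda}. \tag{1.4}$$

Their analysis ends with a formula for an optimal control. In the heater, the control takes an extreme value wherever an adjoint variable $p$ is nonzero. Elsewhere it is left undetermined. This suggests the question studied here: *how many times does an optimal source switch between its extreme values, and how does this number depend on the width $\varepsilon$ of the band that defines the interface?*

Work on the optimal control of Caginalp systems has concentrated on existence and optimality conditions; see, e.g., [12, 6, 7, 8]. For ordinary differential equations, Fuller [10] found optimal controls whose switching times accumulate geometrically, and the link with singular arcs of order two is classical [15, 17]. Among results for partial differential equations, we mention:

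- chattering for a Timoshenko beam [18];
- singular arcs for a parabolic equation [2];
- the switching structure of boundary controls for the one-dimensional heat equation [16];
- Christof's construction [5], for that equation, of a terminal target whose optimal boundary control switches infinitely often.

The controls in these papers depend on time only. Exact attainment of a target in finite time is obtained in [11] from nonsmooth tracking terms, and free boundary methods are applied to bang-bang elliptic controls in [9]. We know of no earlier lower bound for the number of switchings of a distributed control in a phase field system.

Our answer is a bound of the form $c_*\ln(1/\varepsilon)$, with $c_*$ absolute, for every optimal control. For the logarithmic potential, it holds at most points $x$ of the heater above which $E$ contains an initial cylinder and at which $\varphi_0(x)\neq0$. The box must be large and $\varepsilon$ small, but the data need not be small or generic. The proof passes through the limit problem $\varepsilon=0$. There we identify the undetermined set inside the heated part of the interior of $E$, show that it fills most of that region for large boxes, and obtain a logarithmic rate of chattering at its boundary. No regularity of this boundary is assumed. We prove lower bounds only, and we do not treat the discontinuous cost or the temperature term of [6].

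Some of the tools have well-known antecedents. The local energy estimate is in the spirit of the compact support results of Bernis [1]. Growth estimates by blow-up, and the subcaloricity of the modulus of a derivative, come from the theory of obstacle-type problems; the limit equation for the temperature in Section 4 is of the kind studied in [3]. The final count is the usual digit-frequency argument for porous sets.

Section 2 contains the assumptions and the statements. Local estimates for the optimality system are derived in Section 3, and Section 4 shows that $p$ must take both signs at every relevant scale. Switchings are counted in Section 5. Sections 6 and 7 treat large boxes and positive $\varepsilon$, respectively.

## 2. Statement of the problem and results

We adopt the assumptions under which optimality conditions are proved in [6]. The domain $\Omega\subset\mathbb R^3$ is bounded, connected and of class $C^{1,1}$, and $0\le m\in L^\infty(\Omega)$. Moreover, $\gamma=\beta+\pi$, where:

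- $\beta$ is maximal monotone, single-valued and $C^2$ on an open interval $D(\beta)\ni0$, with $\beta(0)=0$;
- $\pi\in C^2(\mathbb R)$ is Lipschitz continuous.

The initial data satisfy

$$\vartheta_0\in H^1_0(\Omega)\cap L^\infty(\Omega),\qquad \varphi_0\in H^2(\Omega),\quad \partial_n\varphi_0=0,\quad \beta(\varphi_0)\in L^\infty(\Omega).$$

We fix $\lambda>0$ and a measurable set $E\subset Q$. For $\varepsilon\in[0,1]$ and $M>0$, problem $(P_{\varepsilon,M})$ consists in minimizing $\mathcal J_\varepsilon$ under the constraint $|u|\le M$. Throughout the paper,

$$\omega\subset\Omega\ \text{ is open},\qquad m\ \text{ is continuous and positive in }\omega,\qquad U\subset E\cap((0,T)\times\omega)\ \text{ is open}. \tag{2.1}$$

We write $\mathcal L:=\partial_t-\Delta$ and $\mathcal L^*:=-\partial_t-\Delta$. The following facts are taken from [6, Section 2].

**(F1)** For every $u\in L^2(Q)$, problem (1.1)–(1.2) has a unique strong solution, and $u\mapsto\varphi$ is continuous in $L^2(Q)$. For $|u|\le M$, the temperatures are bounded in $W^{2,1}_2(Q)\cap L^\infty(Q)$. The phases are bounded in $W^{1,\infty}(0,T;L^2(\Omega))\cap L^\infty(0,T;H^2(\Omega))$, hence relatively compact in $C(\overline Q)$, and take values in a compact subset of $D(\beta)$. These bounds are uniform for bounded norms of the data.

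**(F2)** Problem $(P_{\varepsilon,M})$ has a solution. For each optimal control $u$, the adjoint system

$$\mathcal L^*p=q,\qquad \mathcal L^*q+\gamma'(\varphi)q-\partial_tp=(g_\varepsilon(\varphi)-\chi_E)g_\varepsilon'(\varphi), \tag{2.2}$$

with $p=\partial_nq=0$ on the lateral boundary and $p(T)=q(T)=0$, has a unique solution in $W^{2,1}_2(Q)^2$, and

$$u=-M\operatorname{sign}p\qquad\text{a.e. in }\{mp\ne0\}. \tag{2.3}$$

By interior $L^s$ estimates [13], the functions $\vartheta,\varphi,p,q$ belong to $W^{2,1}_{s,\rm loc}(Q)$ for all $s<\infty$. In particular, they are continuous. For fixed $M$, the corresponding bounds are uniform in $\varepsilon$ and $u$.

For $\delta\ge0$ and an interval $I$, let $N_\delta(x;I)$ be the supremum of the integers $n$ for which there are $t_0<\dots<t_n$ in $I$ such that the numbers $p(t_i,x)$ have alternating signs and modulus larger than $\delta$. It is $0$ if there are no such times. We put $N_\delta(x):=N_\delta(x;(0,T))$. By (2.3), for a.e. $x\in\omega$ the function $u(\cdot,x)$ passes from one extreme value to the other at least $N_\delta(x)$ times.

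For $\varepsilon=0$ we set $S:=\{z\in U:\ p(z)=\varphi(z)=0\}$, and denote its interior by $S^\circ$. In all the statements, $c_*\in(0,1)$ is the same absolute constant.

Our first result describes the undetermined set and its junction with the rest of $U$.

**Theorem 2.1.** *Let $u$ be optimal for $(P_{0,M})$.*

*i) The set $U\cap\{p=0\}$ differs from $S^\circ$ by a null set. In $S^\circ$ one has $\varphi=0$, $\vartheta=\gamma(0)$ and $u=0$.*

*ii) There is a set $\mathcal N\subset\omega$ of Hausdorff dimension at most $3-c_*$ with the following property. If $x\notin\mathcal N$ and a compact segment $I\times\{x\}\subset U$ joins a point of $S^\circ$ to a point of $U\setminus S$, then*

$$\liminf_{\delta\searrow0}\frac{N_\delta(x;I)}{\ln(1/\delta)}\ge c_*. \tag{2.4}$$

Next, we show that the undetermined set is large when the box is large.

**Theorem 2.2.** *Let the potential be logarithmic. Then $|U\setminus S^\circ|\to0$ as $M\to\infty$, uniformly over the optimal controls of $(P_{0,M})$.*

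Here is the main result.

**Theorem 2.3.** *Let the potential be logarithmic. Assume that $(0,T_0)\times\omega\subset E$ for some $T_0\in(0,T]$ and that $\varphi_0\ne0$ a.e. in $\omega$. For every $\eta>0$ there is $M_0$ such that, for each $M\ge M_0$, there is $\delta_0\in(0,1)$ with the following property. If $0<\delta\le\delta_0$ and $0\le\varepsilon\le\delta$, then every optimal control of $(P_{\varepsilon,M})$ satisfies*

$$\bigl|\{x\in\omega:\ N_\delta(x)<c_*\ln(1/\delta)\}\bigr|\le\eta. \tag{2.5}$$

For small data, the box may have any size and the quartic potential is allowed.

**Theorem 2.4.** *Let $\gamma(0)=0$, $E=Q$ and $M>0$, and let $\omega'$ be open with $\overline{\omega'}\subset\omega$. Assume that $\|\vartheta_0\|_{H^1}+\|\vartheta_0\|_\infty+\|\varphi_0\|_{H^2}$ is small enough and that $\varphi_0\neq0$ a.e. in $\omega'$. Then for every $\eta>0$ there is $\delta_0\in(0,1)$ such that (2.5), with $\omega'$ in place of $\omega$, holds for $0<\delta\le\delta_0$, $0\le\varepsilon\le\delta$ and every optimal control of $(P_{\varepsilon,M})$.*

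The essential variation of $u(\cdot,x)$ is at least $2MN_\delta(x)$. Choosing $\delta=\varepsilon$, or letting $\delta\to0$, we obtain the following consequence.

**Corollary 2.5.** *In the situation of Theorem 2.3, let $\eta<|\omega|$. Every optimal control with $0<\varepsilon\le\delta_0$ satisfies*

$$\int_\omega\operatorname{Var}_{(0,T)}u(\cdot,x)\,dx\ \ge\ 2Mc_*(|\omega|-\eta)\ln(1/\varepsilon).$$

*For $\varepsilon=0$, every optimal control switches infinitely often at all $x\in\omega$ outside a set of measure at most $\eta$. In particular, it does not belong to $BV(Q)$.*

In the sequel, $P_r(z):=(t-r^2,t+r^2)\times B_r(x)$ for $z=(t,x)$, and $P_r:=P_r(0)$. The letter $C$ denotes constants that may change from line to line. Numbered constants keep their value.

## 3. The optimality system at small scales

Put $f_\varepsilon(y):=y\,((y^2-\varepsilon^2)^+)^3$, and note that

$$|f_\varepsilon(y)|\le|y|^7,\qquad yf_\varepsilon(y)\ge\tfrac18y^8-2\varepsilon^8. \tag{3.1}$$

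A *solution* in an open set $\mathcal O\subset\mathbb R^{1+3}$ is a quadruple $\mathbf s=(y,w,p,q)$, belonging to $W^{2,1}_{s,\rm loc}(\mathcal O)$ for all $s<\infty$, such that

$$\begin{aligned}&\mathcal Ly+ay=w,&&\mathcal Lw+b\,\partial_ty=v,\\ &\mathcal L^*p=q,&&\mathcal L^*q+a^*q-b\,\partial_tp=\nu f_\varepsilon(y),\\ &|v|\le\mu,&&pv=-\mu|p|.\end{aligned} \tag{3.2}$$

Here $a,a^*$ are locally bounded, $\mu,\nu$ are continuous and positive, and $b\in\mathbb R$, $\varepsilon\ge0$ are constants. The optimality system has this form in $U$, with $y=\varphi$, $w=\vartheta-\gamma(0)$, $v=mu$, $b=1$ and

$$a=\int_0^1\gamma'(\sigma\varphi)\,d\sigma,\qquad a^*=\gamma'(\varphi),\qquad\mu=Mm,\qquad\nu=\frac{4\lambda}{\bigl(\lambda+((\varphi^2-\varepsilon^2)^+)^2\bigr)^3}. \tag{3.3}$$

A family of solutions is *bounded* if, on compact subsets of $\mathcal O$, the quantities $\mathbf s,a,a^*,b,\mu^{\pm1},\nu^{\pm1}$ are uniformly bounded and $\mu,\nu$ are equicontinuous. For fixed $M$, the optimal controls of all the problems $(P_{\varepsilon,M})$ give a bounded family in $U$. An *entire solution* is a solution in $\mathbb R^{1+3}$, of polynomial growth, with $a=a^*=b=\varepsilon=0$ and $\mu=\nu=1$.

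For $\varepsilon=0$ we again write $S=\{y=p=0\}$. If $\xi\in W^{2,1}_{s,\rm loc}$, then $\partial_t\xi$, $\nabla\xi$ and $D^2\xi$ vanish a.e. in $\{\xi=0\}$. Applying this to $p,q,y,w$ in turn, we find that

$$q=y=w=v=0\qquad\text{a.e. in }\{p=0\},\quad\text{if }\varepsilon=0. \tag{3.4}$$

Given $z\in\mathcal O$ and $r>0$, we set $\bar\mu=\mu(z)$, $\bar\nu=\nu(z)$ and

$$\mathbf s_{z,r}(t,x):=\Bigl(\frac{y}{\bar\mu r^4},\ \frac{w}{\bar\mu r^2},\ \frac{p}{\bar\nu\bar\mu^7r^{32}},\ \frac{q}{\bar\nu\bar\mu^7r^{30}}\Bigr)\bigl(z+(r^2t,rx)\bigr).$$

This is a solution with coefficients $r^2a$, $r^2a^*$, $r^2b$, $\mu/\bar\mu$, $\nu/\bar\nu$ and parameter $\varepsilon/(\bar\mu r^4)$. We define

$$e(z,r):=\int_{P_1}\bigl(|p_{z,r}|+y_{z,r}^8\bigr)=r^{-37}\int_{P_r(z)}\Bigl(\frac{|p|}{\bar\nu\bar\mu^7}+\frac{y^8}{\bar\mu^8}\Bigr). \tag{3.5}$$

The pair $(z,r)$ is *admissible* if $\overline{P_r(z)}\subset\mathcal O$ and the rescaled coefficients satisfy $|a|,|a^*|,|b|\le1$ and $\frac12\le\mu,\nu\le2$ in $P_1$. In a bounded family, all small radii are admissible, locally uniformly in $z$. For entire solutions, every pair is admissible.

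**Lemma 3.1.** *There are absolute constants $e_0\in(0,1)$ and $C_0$ such that, if $(z,r)$ is admissible and $e(z,r)\le e_0$, then*

$$e(z,r/2)\le\tfrac12e(z,r)+C_0\Bigl(\frac{\varepsilon}{\mu(z)r^4}\Bigr)^8. \tag{3.6}$$

*If moreover $\varepsilon=0$, then $z\in S$.*

*Proof.* We work with the rescaled solution in $P_1$. Let $\|\xi\|_{(k)}$ be the sum of the $L^{8/7}$ norms of the derivatives $\partial_t^iD^\alpha\xi$ with $2i+|\alpha|\le k$. For $\xi$ compactly supported in $P_1$ and $0<\tau\le1$,

$$\|\xi\|_{(4)}\le C\|(\mathcal L^*)^2\xi\|_{8/7},\qquad\|\xi\|_{(3)}\le\tau\|\xi\|_{(4)}+C\tau^{-8}\|\xi\|_1. \tag{3.7}$$

The first inequality is the $L^{8/7}$ estimate for the heat operator, used twice. The second is the usual interpolation inequality, obtained by comparing $\xi$ with its mollification at a parabolic scale proportional to $\tau$. Since $\mathcal L^*p=q$, the derivatives of $p$ in question are locally in $L^{8/7}$.

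Let $\rho_j=\frac34-2^{-j-2}$ for $j\ge0$. Choose cut-off functions $0\le\zeta_j\le1$, equal to $1$ in $P_{\rho_j}$ and supported in $P_{\rho_{j+1}}$, whose derivatives up to order four are bounded by $C16^j$. As $(\mathcal L^*)^2p=\nu f_\varepsilon(y)-a^*\mathcal L^*p+b\,\partial_tp$, we have

$$(\mathcal L^*)^2(\zeta_jp)=\zeta_j\nu f_\varepsilon(y)+R_j,\qquad\|R_j\|_{8/7}\le C16^j\|\zeta_{j+1}p\|_{(3)}. \tag{3.8}$$

By (3.1) and (3.7), the numbers $A_j:=\|\zeta_jp\|_{(4)}$ satisfy

$$A_j\le C\|y\|_8^7+16^{-10}A_{j+1}+C16^{9j}\|p\|_1,$$

with norms taken over $P_1$. Since $A_j=O(16^j)$, iteration gives $A_1\le C(\|y\|_8^7+\|p\|_1)$. Hence

$$\|\zeta_1p\|_{(3)}\le C\tau\|y\|_8^7+C\tau^{-8}\|p\|_1. \tag{3.9}$$

Next, the first line of (3.2) yields

$$-\int\zeta_0\mu|p|=\int\zeta_0pv=\int y\,\bigl[(\mathcal L^*)^2(\zeta_0p)+a\mathcal L^*(\zeta_0p)-b\,\partial_t(\zeta_0p)\bigr].$$

By (3.8), it follows that

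$$\int\zeta_0\bigl(\mu|p|+\nu yf_\varepsilon(y)\bigr)\le C\|y\|_8\|\zeta_1p\|_{(3)}.$$

With $e:=\|p\|_1+\|y\|_8^8$, we deduce from (3.1) and (3.9) that

$$2^{37}\int_{P_{1/2}}(|p|+y^8)\le C\bigl(\tau+\tau^{-8}e^{1/8}\bigr)e+C_0\varepsilon^8.$$

Choosing first $\tau$ and then $e_0$ proves (3.6). If $\varepsilon=0$, then $e(z,2^{-i}r)\to0$, and $y(z)=p(z)=0$ by continuity. ∎

Since $e$ is continuous in $z$, we also have, for $\varepsilon=0$,

$$e(z,r)<e_0\ \Longrightarrow\ z\in S^\circ, \tag{3.10}$$

provided that $r$ is admissible at all points near $z$.

Both $(y,w)$ and, after time reversal, $(p,q)$ solve a system of the form

$$\mathcal L\xi_1+a_1\xi_1=\xi_2,\qquad\mathcal L\xi_2+a_2\xi_2+a_3\partial_t\xi_1=h. \tag{3.11}$$

Interior estimates can be applied to the first equation and then to the second. Thus local $L^\infty$ bounds on $\xi_i$, $a_i$ and $h$ give local $W^{2,1}_s$ bounds for all $s<\infty$. In particular, they give compactness of $\xi_i$ and $\nabla\xi_i$ for locally uniform convergence. We also recall that a caloric function of polynomial growth in $\mathbb R^{1+3}$ is a polynomial, because its Fourier transform is supported at the origin. The same is true for solutions of $\mathcal L^2\xi=0$.

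**Lemma 3.2.** *Let $k>2$ be a non-integer and $R\ge1$. Let (3.11) hold near $\overline{P_R}$, with $|a_i|\le R^{-2}$ in $P_R$, and set*

$$\Phi(\rho):=\rho^{-k}\sup_{P_\rho}\bigl(\rho^{-2}|\xi_1|+|\xi_2|\bigr).$$

*Assume that $\Phi(R)\le1$, that $|h|\le\rho^{k-2}$ in $P_\rho$ for $1\le\rho\le R$, and that $|\xi_1|\le1$ on a subset of $P_1$ of measure $|P_1|/3$. Then $\Phi\le C(k)$ in $[1,R]$.*

*Proof.* Otherwise there is a sequence of such pairs with $K_n:=\max_{[1,R_n]}\Phi_n=\Phi_n(\rho_n)\to\infty$. Since $\Phi_n(\rho)\le(R_n/\rho)^{k+2}$, we have $R_n/\rho_n\to\infty$. Consider the pairs

$$\Bigl(\frac{\xi_{1,n}}{K_n\rho_n^{k+2}},\ \frac{\xi_{2,n}}{K_n\rho_n^{k}}\Bigr)(\rho_n^2t,\rho_nx).$$

They satisfy $\Phi\le1$ in $[1/\rho_n,R_n/\rho_n]$ and $\Phi(1)=1$. Their coefficients and right-hand sides tend to zero locally uniformly. A subsequence therefore converges locally uniformly to a pair of polynomial growth with $\mathcal L\xi_1=\xi_2$, $\mathcal L\xi_2=0$ and $\Phi(1)=1$. Hence $\xi_1$ is a nonzero polynomial.

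If $\rho_n\to\infty$, then $|\xi_1|\le\rho^{k+2}$ in $P_\rho$ for every $\rho>0$. This is impossible, because $k+2$ is not an integer. If instead $\rho_n$ is bounded along a subsequence, the last assumption forces $\xi_1$ to vanish on a set of positive measure, which is also impossible. ∎

We call $(z,r)$ *tame* if each of the sets $\{|y_{z,r}|\le1\}$ and $\{|p_{z,r}|\le1\}$ fills at least one third of $P_1$. By Chebyshev's inequality, this holds whenever $e(z,r)\le1$.

**Lemma 3.3.** *There is an absolute constant $C_1$ with the following property. Given a bounded family and a compact set $\mathcal K\subset\mathcal O$, there is $\bar\rho>0$ such that, for all tame pairs with $z\in\mathcal K$ and $r$ small enough,*

$$\sup_{P_\rho}|\mathbf s_{z,r}|\le C_1\rho^{36}\qquad\text{for }1\le\rho\le\bar\rho/r. \tag{3.12}$$

*Every sequence of such rescalings with $r_n\to0$ and $\varepsilon_n/r_n^4\to0$ has a subsequence converging locally uniformly, together with the spatial gradients, to an entire solution.*

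*Proof.* Take $\bar\rho$ admissible on $\mathcal K$ and $R=\bar\rho/r$. We apply Lemma 3.2 with $k=5/2$ to $\frac12(y_{z,r},w_{z,r})$. This is allowed for small $r$, because $\Phi(R)=O(r^{1/2})$. We obtain $|y_{z,r}|\le C\rho^{9/2}$ in $P_\rho$, with $C$ absolute.

The right-hand side of the rescaled adjoint system is then bounded by $C\rho^{63/2}$ in $P_\rho$. We apply Lemma 3.2 with $k=67/2$ to a small absolute multiple of $(p_{z,r},q_{z,r})$, for which $\Phi(R)=O(r^{7/2})$. This proves (3.12).

Compactness follows from the interior estimates. The last line of (3.2) passes to the limit because $p$ converges locally uniformly and $v$ converges weakly star. ∎

**Corollary 3.4.** *For every solution with $\varepsilon=0$, the set $\{p=0\}\setminus S^\circ$ is null.*

*Proof.* By (3.4), it is enough to consider a point $z$ at which $S$ has density one with respect to the cylinders $P_r(z)$. Then $(z,r)$ is tame for small $r$, and every limit given by Lemma 3.3 has $y=p=0$. Hence $e(z,r)\to0$, and (3.10) applies. ∎

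This proves part i) of Theorem 2.1, since the values of $\vartheta$ and $u$ in $S^\circ$ can be read from (1.1).

## 4. Entire solutions and changes of sign

**Proposition 4.1.** *Let $\mathbf s$ be an entire solution with $S^\circ\ne\emptyset$. If $p$ does not change sign, then $\mathbf s=0$.*

*Proof.* Since $-\mathbf s$ is a solution too, we may assume $p\le0$. By (3.4),

$$v=1\ \text{ a.e. in }\{p<0\},\qquad v=w=0\ \text{ a.e. in }\{p=0\}. \tag{4.1}$$

**Horizontal boundaries.** Suppose first that $S^\circ=J\times\mathbb R^3$ for some $J\subset\mathbb R$. By Corollary 3.4, $v=\chi_{\mathbb R\setminus J}(t)$. Fix $t_1\in J$, and solve

$$\bar w'=v,\qquad \bar y'=\bar w,\qquad -\bar q'=\bar y^7,\qquad -\bar p'=\bar q$$

with zero data at $t_1$. The difference $w-\bar w$ is caloric, has polynomial growth and vanishes in an open set. It is therefore zero. In the same way $y=\bar y$, $q=\bar q$ and $p=\bar p$. Now $y''=v\ge0$ gives $y\ge0$, and $p''=y^7$ gives $p\ge0$. Thus $p=0$ and $\mathbf s=0$.

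It remains to exclude that $(t_1,x')\in S^\circ$ and $(t_1,x'')\notin S^\circ$ for some $t_1,x',x''$.

**Reduction to a half-space.** For $\sigma\in[0,1]$, let $\mathcal B_\sigma$ be the open Euclidean ball of $\mathbb R^4$ with center $(t_1,x'+\sigma(x''-x'))$ and radius $\rho(1-\sigma/2)$. We take $\rho$ so small that $\overline{\mathcal B_0}\subset S^\circ$. There is a first $\sigma_*>0$ for which $\overline{\mathcal B_{\sigma_*}}$ contains a point $z_*\notin S^\circ$, and then $\mathcal B_{\sigma_*}\subset S^\circ$. The earliest and the latest point of $\overline{\mathcal B_{\sigma_*}}$ belong to $\mathcal B_\sigma$ for $\sigma$ slightly smaller than $\sigma_*$. Hence the normal at $z_*$ has a nonzero spatial component. After a rotation in space, the parabolic dilations of $\mathcal B_{\sigma_*}$ about $z_*$ converge to $\{x_1<0\}$.

For small $r$, the pair $(z_*,r)$ is tame, and $e(z_*,r)\ge e_0$ by (3.10). Lemma 3.3 provides a new entire solution, still denoted by $\mathbf s$, such that

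$$p\le0,\qquad\mathbf s=0\ \text{ in }\{x_1\le0\},\qquad\sup_{P_1}|\mathbf s_{0,r}|\le C_1\ \text{ and }\ e(0,r)\ge e_0\ \text{ for all }r>0. \tag{4.2}$$

In particular, (4.1) holds for it.

**A monotone quantity.** Let $h:=|\partial_1w|$. By (4.2) and interior estimates, $h\le C(|x|+|t|^{1/2})$. By (4.1), $\mathcal Lw=1$ a.e. in the open set $\{h>0\}$. So $h$ is continuous, nonnegative, and caloric where it is positive. Therefore $-\mathcal Lh$ is a nonnegative measure, supported in $\{x_1\ge0\}$. For $t<0$, set

$$G(t,x):=x_1|t|^{-5/2}e^{-|x|^2/(4|t|)},\qquad\mathcal I(t):=\int_{\mathbb R^3}h(t,x)G(t,x)\,dx.$$

Since $\mathcal L^*G=0$ and $G$ has Gaussian decay,

$$\mathcal I(t')-\mathcal I(t'')=\int_{(t',t'')\times\mathbb R^3}G\,d(-\mathcal Lh)\ \ge0\qquad\text{for }t'<t''<0. \tag{4.3}$$

The growth bound on $h$ shows that $\mathcal I$ is bounded, so it has a finite limit as $t\nearrow0$. The function associated with $\mathbf s_{0,r}$ is $t\mapsto\mathcal I(r^2t)$. After a further blow-up at the origin, which preserves (4.2), we may thus assume that $\mathcal I$ is constant.

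**Conclusion.** By (4.3), $h$ is now caloric in $\{t<0,\ x_1>0\}$. Its odd reflection across $\{x_1=0\}$ is an ancient caloric function of linear growth. By the interior estimates on large backward cylinders, its second spatial derivatives vanish. Hence $h=\alpha x_1^+$ for $t\le0$, with a constant $\alpha\ge0$.

If $\alpha=0$, the maximum principle for subcaloric functions of polynomial growth gives $h\equiv0$. Then $w=v=0$, and (4.1) yields $p=0$ and $y=0$. This contradicts (4.2).

So $\alpha>0$, and $\mathcal Lw=1$ in $\{h>0\}$ forces $w=-\frac12(x_1^+)^2$ for $t<0$. Forward and backward caloric functions are analytic in $x$, and $\mathbf s=0$ for $x_1<0$. We therefore obtain successively, for $t<0$,

$$y=\frac{(x_1^+)^4}{24},\qquad q=-\frac{(x_1^+)^{30}}{24^7\cdot29\cdot30},\qquad p=\frac{(x_1^+)^{32}}{24^7\cdot29\cdot30\cdot31\cdot32}.$$

This contradicts $p\le0$. ∎

**Corollary 4.2.** *There are absolute constants $K\ge1$ and $c_1>0$ with the following property. Given a bounded family and a compact set $\mathcal K\subset\mathcal O$, there is $\tau>0$ such that the conditions*

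$$z\in\mathcal K,\qquad r\le\tau,\qquad\varepsilon\le\tau r^4,\qquad e(z,r)=e_0/2$$

*imply $\sup_{P_K}p_{z,r}>c_1$ and $\inf_{P_K}p_{z,r}<-c_1$.*

*Proof.* Consider the entire solutions with $e(0,1)=e_0/2$ and $\sup_{P_\rho}|\mathbf s|\le C_1\rho^{36}$ for $\rho\ge1$. They form a compact set for locally uniform convergence. Each of them is nonzero and has $0\in S^\circ$ by (3.10). By Proposition 4.1, its component $p$ takes both signs. By compactness, there are absolute constants $K$ and $c_1$ such that $\sup_{P_K}(\pm p)>2c_1$ for all of them.

If no $\tau$ had the stated property, Lemma 3.3 would produce a member of this set violating one of these inequalities. ∎

## 5. Counting the switchings

Corollary 4.2 provides values of both signs at nearby points, whereas switchings must occur at one and the same $x$. We pass from the former to the latter by combining many scales.

**Proposition 5.1.** *Consider a bounded family in $\mathcal O$ whose members satisfy $\Lambda\le\nu\mu^7\le2\Lambda$ for one constant $\Lambda>0$. Let $\mathbf s^0$ be a member with $\varepsilon=0$. Let $I\times\{x_0\}\subset\mathcal O$ be a compact segment that joins a point of $S^\circ(\mathbf s^0)$ to a point outside $S(\mathbf s^0)$. Then there are a cube $D_0$ centered at $x_0$ and $\delta_1>0$ with the following properties.*

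*i) Let $0<\delta\le\delta_1$. Every member with $\varepsilon\le\delta$ and $\sup_{\mathcal O}(|y-y^0|+|p-p^0|)\le\delta_1$ satisfies*

$$\bigl|\{x\in D_0:\ N_\delta(x;I)<c_*\ln(1/\delta)\}\bigr|\le\delta^{c_*}.$$

*ii) For $\mathbf s^0$, inequality (2.4) holds in $D_0$ outside a set of Hausdorff dimension at most $3-c_*$.*

*Proof.* Write $I=[t_2,t_1]$ with $(t_1,x_0)\in S^\circ(\mathbf s^0)$. The proof for the other orientation is the same, with the order of times reversed. Let $\mathcal K\subset\mathcal O$ be a compact neighborhood of the segment.

**The two ends.** Fix a small $\bar r$, admissible on $\mathcal K$, such that:

- the cylinders $P_{2\bar r}(t_1,x_0)$ and $P_{2\bar r}(t_2,x_0)$ lie in $\mathcal K$;
- $y^0=p^0=0$ in the first of them;
- $|y^0|+|p^0|$ is bounded away from zero in the second.

If $\delta_1$ is small, every member considered in i) has $e(z,\bar r)\le e_0/4$ for $z\in P_{\bar r}(t_1,x_0)$. We decrease the number $\tau$ of Corollary 4.2 so that $C_0(\tau/\mu)^8\le e_0/8$ on $\mathcal K$. By iterating (3.6), we get

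$$e(z,r)\le e_0/4\qquad\text{for }z\in P_{\bar r}(t_1,x_0),\quad r=2^{-i}\bar r,\quad\varepsilon\le\tau r^4. \tag{5.1}$$

On the other hand, (3.5) gives, for all small $r$,

$$e(z,r)>e_0\qquad\text{for }z\in P_{\bar r}(t_2,x_0). \tag{5.2}$$

Choose $r_0=2^{-i}\bar r$ so small that (5.2), Lemma 3.3 and Corollary 4.2 apply for $r\le r_0$. We also require $8Kr_0<\min\{\bar r,\bar\rho\}$ and $c_1\Lambda r_0^{28}\le\tau$. Let $D_0$ be the half-open cube with center $x_0$ and side $4Kr_0$; we may assume $I\times D_0\subset\mathcal K$.

Let $B$ be a large absolute power of $2$, to be fixed below, and put $r_j:=B^{-j}r_0$. Dividing each cube into $B^3$ equal children, starting from $D_0$, we obtain the cubes of generation $j$, of side $4Kr_j$.

**Two marked children.** Let $D$ be a cube of generation $j$ with center $x_D$, and assume $\varepsilon\le\tau r_j^4$. Let $t_D$ be the largest $t\in I$ such that $e((t,x_D),r_j)=e_0/2$. By (5.1)–(5.2), it exists and lies in $[t_2+\bar r^2,t_1-\bar r^2]$. The pairs $((t,x_D),r_j)$ are tame for $t_D\le t\le t_1$. Since $D\subset B_{4Kr_j}(x_D)$, (3.12) and the interior estimates give an absolute constant $C_2$ such that

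$$|p|+r_j|\nabla p|\le C_2\Lambda r_j^{32}\qquad\text{in }I_D\times D,\qquad I_D:=(t_D-K^2r_j^2,\ t_1]\subset I. \tag{5.3}$$

Corollary 4.2 yields points $(t_D^\pm,x_D^\pm)\in I_D\times D$ at which $\pm p>c_1\Lambda r_j^{32}$. Let $D^\pm$ be the child of $D$ containing $x_D^\pm$. We fix $B$ so that $8KC_2/B<c_1/2$. Then (5.3) implies

$$\pm p(t_D^\pm,x)>\tfrac12c_1\Lambda r_j^{32}>C_2\Lambda r_{j+1}^{32}\qquad\text{for all }x\in D^\pm. \tag{5.4}$$

Let $D'\subset D^\pm$ be any cube of a later generation for which the construction is defined. Comparing (5.4) with (5.3) for $D'$, we see that $t_D^\pm\notin I_{D'}$. Since $t_D^\pm\le t_1$,

$$t_D^\pm<t\qquad\text{for all }t\in I_{D'}. \tag{5.5}$$

**Frequency of the marks.** Let $n=n(\delta)$ be the largest integer with $\frac12c_1\Lambda r_{2n}^{32}\ge\delta$. Then

$$n=\frac{\ln(1/\delta)}{64\ln B}+O(1),$$

and $\varepsilon\le\delta\le\tau r_j^4$ for $j\le2n$. For $0\le i<n$, let $X_i(x)=1$ if $x\in(D^+)^-$, where $D$ is the cube of generation $2i$ containing $x$, and let $X_i(x)=0$ otherwise.

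By (5.4)–(5.5), each index with $X_i(x)=1$ provides a time at which $p(\cdot,x)>\delta$, followed by a time at which $p(\cdot,x)<-\delta$. Larger indices provide later times. Thus

$$N_\delta(x;I)\ge\sum_{i<n}X_i(x).$$

Each cube of generation $2i$ has exactly one marked grandchild among $B^6$. Therefore, under normalized Lebesgue measure on $D_0$, the $X_i$ are independent Bernoulli variables of mean $\sigma:=B^{-6}$. By Chernoff's inequality, the set $\mathcal N_n:=\{\sum_{i<n}X_i\le\sigma n/2\}$ has measure at most $e^{-\sigma n/8}|D_0|$. After decreasing $\delta_1$, this proves i) with

$$c_*:=\frac{\sigma}{600\ln B}.$$

For $\mathbf s^0$ the construction works in all generations, and (2.4) holds outside $\limsup_n\mathcal N_n$. The set $\mathcal N_n$ consists of at most $B^{6n}e^{-\sigma n/8}$ cubes of generation $2n$. Since

$$\sum_nB^{6n}e^{-\sigma n/8}\,B^{-2n(3-c_*)}<\infty,$$

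the set $\limsup_n\mathcal N_n$ has Hausdorff dimension at most $3-c_*$. ∎

**Proof of Theorem 2.1 ii).** Call a segment $I\times\{x_0\}\subset U$ *reduced* if it joins $S^\circ$ to $U\setminus S$, the endpoints of $I$ are rational, and $\varphi^4<\lambda/10$ on it. Every segment as in the statement contains a reduced one. Indeed, starting from the end in $S^\circ$, we stop at the first point where $\varphi^4=\lambda/20$, if there is one, and then shorten the segment slightly.

By (3.3) and the continuity of $m$, the function $\nu\mu^7$ varies by a factor less than $2$ in a thin neighborhood of a reduced segment. So Proposition 5.1 applies there. For each $I$, the set of $x_0$ for which $I\times\{x_0\}$ is reduced is covered by countably many of the resulting cubes. We take for $\mathcal N$ the union of the countably many exceptional sets. ∎

**Remark 5.2.** For $x$-independent functions, the system defining entire solutions reduces to $y''=-\operatorname{sign}p$, $p''=y^7$. These are the extremal equations of Fuller's problem with cost $\int y^8$. Its optimal trajectories reach the origin through arcs whose lengths and amplitudes decrease geometrically [17], so that $N_\delta$ is of order $\ln(1/\delta)$. This is the rate that Proposition 5.1 recovers as a lower bound.

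## 6. Large control boxes

In this section we prove Theorem 2.2. Let $M_n\to\infty$, and let $u_n$ be optimal for $(P_{0,M_n})$. We omit the index $n$ when no confusion can arise. Constants are independent of $n$. For the logarithmic potential, $|\varphi|<1$ and $|\beta|\le\beta'$.

**The phase is small in $U$.** Let $j:=\inf_{L^2(Q)}\mathcal J_0$. By (F1) and the density of bounded functions, $\mathcal J_0(u_n)\to j$. Given $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$, set

$$\tilde\varphi:=(1-\zeta)\varphi,\qquad\tilde\vartheta:=\mathcal L\tilde\varphi+\gamma(\tilde\varphi).$$

Since $\mathcal L\varphi=\vartheta-\gamma(\varphi)\in W^{2,1}_{s,\rm loc}$, the derivatives of $\varphi$ up to parabolic order four are in $L^s_{\rm loc}$. Hence $\tilde\vartheta\in W^{2,1}_2(Q)$. The pair $(\tilde\vartheta,\tilde\varphi)$ is the state for the control $\tilde u\in L^2(Q)$ that equals $(\mathcal L\tilde\vartheta+\partial_t\tilde\varphi)/m$ on $\operatorname{supp}\zeta$ and $u_n$ elsewhere.

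In $U$, the integrand of the cost is $F(\varphi)=\frac12\varphi^8(\varphi^4+\lambda)^{-2}$, which increases with $|\varphi|$. Therefore

$$j\le\mathcal J_0(\tilde u)\le\mathcal J_0(u_n)-\int_{\{\zeta=1\}}F(\varphi_n).$$

As $\zeta$ is arbitrary, we conclude that

$$\|\varphi_n\|_{L^1(U)}\to0. \tag{6.1}$$

**The adjoint variable is of order $1/M$.** The right-hand side $f$ of the second equation in (2.2) is uniformly bounded. We test the two equations by $-\partial_tp$ and $q$, respectively, and add them. The terms $q\,\partial_tp$ cancel. Since $\gamma'$ is bounded from below, the Gronwall lemma gives

$$\|p\|_{H^1(0,T;L^2(\Omega))}+\|q\|_{C([0,T];L^2(\Omega))}\le C\|f\|_{L^2(Q)}\le C. \tag{6.2}$$

Testing the second equation by monotone approximations of $\operatorname{sign}q$, we obtain

$$\int_Q\beta'(\varphi)|q|\le\int_Q\bigl(|f|+|\partial_tp|+C|q|\bigr)\le C.$$

Now we test the equations in (1.1) by $p$ and $q$, respectively, and use (2.2). This yields

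$$\int_Qmu\,p=\int_Q\bigl[\varphi f+(\gamma(\varphi)-\varphi\gamma'(\varphi))q\bigr]-\int_\Omega\bigl[(\vartheta_0+\varphi_0)p(0)+\varphi_0q(0)\bigr].$$

The right-hand side is bounded, because $|\gamma(\varphi)-\varphi\gamma'(\varphi)|\le2\beta'(\varphi)$. By (2.3), we get $M\int_Qm|p|\le C$.

Furthermore, testing (1.1) by $\vartheta$ and $\partial_t\varphi$, as in [6, Section 3], gives $\|\partial_t\varphi\|_{L^2(Q)}\le CM$. Hence $\|\vartheta\|_{W^{2,1}_2(Q)}\le CM$. Altogether,

$$\int_Q\Psi_n\le C,\qquad\Psi_n:=M_nm|p_n|+M_n^{-2}\bigl(|\partial_t\vartheta_n|^2+|D^2\vartheta_n|^2\bigr). \tag{6.3}$$

**Good cylinders.** Fix a compact set $\mathcal K\subset U$ and numbers $A,R\ge1$, and put $r_n:=RM_n^{-1/4}$. Let $G_n$ be the set of $z\in\mathcal K$ such that, over $P_{2r_n}(z)$, the mean of $\Psi_n$ is at most $A$ and the mean of $|\varphi_n|$ is at most $\|\varphi_n\|_{L^1(U)}^{1/2}$. By Fubini's theorem, Chebyshev's inequality, (6.1) and (6.3),

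$$\limsup_n|\mathcal K\setminus G_n|\le C/A, \tag{6.4}$$

with $C$ independent of $A$ and $R$. We claim that

$$\sup_{z\in G_n}\ \sup_{P_{r_n}(z)}|\varphi_n|\to0. \tag{6.5}$$

Take any $z_n\in G_n$. Let $\Phi_n$ and $\Theta_n$ be $\varphi_n$ and $r_n^2\vartheta_n$, evaluated at $z_n+(r_n^2t,r_nx)$. Then

$$\mathcal L\Phi_n+r_n^2\gamma(\Phi_n)=\Theta_n\ \text{ in }P_2,\qquad|\Phi_n|<1,\qquad\Phi_n\to0\ \text{ in }L^2(P_2). \tag{6.6}$$

Moreover, $\partial_t\Theta_n$ and $D^2\Theta_n$ are bounded in $L^2(P_2)$. By the Poincaré inequality, there are affine functions $\ell_n(x)$ such that $\Theta_n-\ell_n$ is bounded in $W^{2,1}_2(P_2)\subset L^{10}(P_2)$.

Suppose that $k_n:=\|\ell_n\|_{L^2(P_2)}\to\infty$ along a subsequence. We may assume that $\Theta_n/k_n$ converges in $L^2(P_2)$ to an affine function $\ell\ne0$. Let $0\le\xi\in C_c^\infty(P_2)$. Testing (6.6) by $\Phi_n\xi$ gives

$$\int|\nabla\Phi_n|^2\xi\le C+C\|\Theta_n\|_2\|\Phi_n\|_2=o(k_n).$$

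We then test by $(1-\Phi_n^2)\xi$. Since $(1-\sigma^2)\gamma(\sigma)$ is bounded on $(-1,1)$,

$$\int\Theta_n(1-\Phi_n^2)\xi=\int\Bigl(\Phi_n-\frac{\Phi_n^3}3\Bigr)\mathcal L^*\xi-2\int\Phi_n|\nabla\Phi_n|^2\xi+O(r_n^2)=o(k_n).$$

Thus $\int\ell\xi=0$ for all such $\xi$, a contradiction. So $\Theta_n$ is bounded in $L^{10}(P_2)$.

By Kato's inequality and the monotonicity of $\beta$, we have $\mathcal L|\Phi_n|\le|\Theta_n|+Cr_n^2$. The local maximum principle [14, Chapter VI], applied in cylinders of radius $\rho\in(0,1)$, yields

$$\sup_{P_1}|\Phi_n|\le C\rho^{-5/2}\|\Phi_n\|_{L^2(P_2)}+C\rho^{3/2}.$$

Letting $n\to\infty$ and then $\rho\to0$ proves (6.5).

**Conclusion.** By (6.5) and (3.3), the pair $(z,r_n)$ is admissible for all $z\in G_n$ when $n$ is large. Since $\mu(z)r_n^4=m(x)R^4$, formula (3.5) gives

$$e(z,r_n)\le C(A+1)R^{-32},$$

where $C$ depends only on $\mathcal K$, $m$ and $\lambda$. Given $A$, we choose $R$ so that the right-hand side is at most $e_0$. Then $G_n\subset S$ by Lemma 3.1. By (6.4) and Corollary 3.4, $\limsup_n|\mathcal K\setminus S^\circ|\le C/A$. Since $A$ and $\mathcal K$ are arbitrary, Theorem 2.2 follows. ∎

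## 7. Thin interfaces

Let $U=(0,T_0)\times\omega\subset E$. For an optimal control of $(P_{0,M})$, let $\Pi\subset\omega$ be the projection of $S^\circ$ on the space variables.

**Lemma 7.1.** *Fix $M$, $\eta>0$ and an open set $\omega'\subset\omega$ in which $\varphi_0\neq0$ a.e. Assume that $|\omega'\setminus\Pi|<\eta$ for every optimal control of $(P_{0,M})$. Then there is $\delta_0\in(0,1)$ such that (2.5), with $\omega'$ in place of $\omega$, holds for $0<\delta\le\delta_0$, $0\le\varepsilon\le\delta$ and every optimal control of $(P_{\varepsilon,M})$.*

*Proof.* Suppose that the conclusion fails for $\delta_n\to0$, $\varepsilon_n\le\delta_n$ and optimal controls $u_n$. By (F1), along a subsequence $u_n\to u$ weakly star and $\varphi_n\to\varphi$ in $C(\overline Q)$, where $\varphi$ is the phase associated with $u$. Since $g_{\varepsilon_n}\to g_0$ in $C^1_{\rm loc}(\mathbb R)$, the control $u$ is optimal for $(P_{0,M})$. The adjoint states are bounded in $W^{2,1}_2(Q)$ and in $W^{2,1}_{s,\rm loc}(Q)$. By uniqueness for (2.2), they converge locally uniformly to the adjoint state of $u$.

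Let $\Pi$ be the projection associated with $u$. Choose a compact set $A\subset\omega'\cap\Pi\cap\{\varphi_0\ne0\}$ with $|\omega'\setminus A|<\eta$. If $x_0\in A$, then $\varphi(t,x_0)\ne0$ for small $t>0$, while $(t_1,x_0)\in S^\circ$ for some $t_1$. Hence there is a reduced segment above $x_0$, in the sense of Section 5.

In a thin, relatively compact neighborhood of that segment, Proposition 5.1 applies to the family formed by the limit solution and the solutions with $n$ large. Finitely many of the resulting cubes cover $A$. Therefore

$$\bigl|\{x\in\omega':\ N_{\delta_n}(x)<c_*\ln(1/\delta_n)\}\bigr|\le|\omega'\setminus A|+C\delta_n^{c_*}<\eta$$

for large $n$, a contradiction. ∎

**Proof of Theorem 2.3.** We have $T_0|\omega\setminus\Pi|\le|U\setminus S^\circ|$. By Theorem 2.2, the assumption of Lemma 7.1 holds with $\omega'=\omega$ for all large $M$. ∎

**Proof of Theorem 2.4.** Take $T_0=T$ and $\mathcal K:=[T/3,2T/3]\times\overline{\omega'}$. By Lemma 7.1, it suffices to show that, for small data, $\mathcal K\subset S$ for every optimal control of $(P_{0,M})$. Indeed, this gives $\omega'\subset\Pi$.

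Consider a sequence of initial data tending to zero in the stated norms, and corresponding optimal controls $u_n$. Since $\gamma(0)=0$, compactness and uniqueness in (F1) show that the uncontrolled phases tend to zero uniformly. Hence the optimal costs $\int_QF(\varphi_n)$ tend to zero. By (F1) again, $\varphi_n\to0$ in $C(\overline Q)$. The first inequality in (6.2) holds for all our potentials, and it gives $p_n\to0$ in $L^2(Q)$.

Thus one fixed small radius $r$ is admissible on $\mathcal K$ for all large $n$, and $e(z,r)\to0$ uniformly in $z\in\mathcal K$. Lemma 3.1 yields $\mathcal K\subset S$ for large $n$. ∎
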